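\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\Irr}{\mathsf{Irr}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\GenErr}{\mathsf{GenErr}}
\newcommand{\dd}{\mathsf d}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\tr}{tr}

\title{An Inverse-Square Law for Generalization under\\ Point-Dependent (Approximate) Equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which transformations preserve a label usually depends on the input: a tilted digit tolerates less rotation than an upright one. Petrache and Trivedi bounded the generalization error of partially equivariant models whose symmetries are common to all inputs, and left the point-dependent case open. We determine its worst-case sample complexity up to logarithmic factors. Let a finite group $G$ act with $N$ orbits. Suppose that each input has its own symmetric set of transformations, occupying a fraction $\lambda$ of $G$, whose products of length four preserve its label. These sets are unknown, need not be subgroups, and may vary arbitrarily between inputs. We prove that $\widetilde O(N\lambda^{-2}\log|G|)$ samples suffice under every data distribution, and that this many are needed for $G=(\mathbb Z/2)^d$. A common stabilizer costs about $N/\lambda$, so point-dependence squares the price of partial symmetry. The upper bound extends to approximate equivariance under compact groups, with no doubling assumption, and one learner adapts to the amount of symmetry. The main tool is a theorem on product sets: in any finite group, $\widetilde O(\alpha^{-1}\log|G|)$ random elements meet every translate of $TT^{-1}TT^{-1}$, simultaneously for all sets $T$ of density $\alpha$.
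\end{abstract}

\section{Introduction}

Symmetry helps a learner because one labelled example then speaks for many others. If the labels respect a fraction $\lambda$ of a group $G$, an orbit carries about $1/\lambda$ independent labels instead of $|G|$. Petrache and Trivedi \cite{PT} turned this reasoning into generalization bounds for partial and approximate equivariance, and used them to locate a best amount of symmetry to impose.

Their bounds require the same transformations to be valid at every input. One of their own examples shows how restrictive this is. If a digit may be rotated until it is $60^\circ$ from upright, then its admissible rotations depend on its present pose. They leave such point-dependent invariance sets as an open direction \cite[App.~B.2.2]{PT}. They also ask for bounds that cover groups of large doubling dimension, such as $(\mathbb Z/2)^d$ and the symmetric groups \cite[Sec.~7]{PT}.

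It is not evident that any gain survives. When each input has its own set and the learner is not told which, an observed label says nothing definite about any particular other point. Moreover, specifying the sets takes more parameters than specifying an arbitrary function. We show that a gain does survive, and we find its size. The contributions are as follows, where $\widetilde O$ hides powers of $\log(1/\lambda)$ and $\log\log|G|$.
\begin{itemize}
\item We prove distribution-free bounds for unknown, point-dependent, partial and approximate equivariance. Each orbit costs $\widetilde O(\lambda^{-2}\log|G|)$ samples, for every finite group and every action. For compact groups, a metric entropy replaces $\log|G|$ (Section~\ref{sec:pac}).
\item We prove a lower bound that matches in $\lambda$, in $\log|G|$ and in the number of orbits, up to the hidden factors. In the same setting the exponent of $1/\lambda$ drops to one if the sets are either known or common to all inputs (Section~\ref{sec:lower}).
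\item We give one learner that attains the best trade-off in these bounds over all $\lambda$ and all equivariance errors. Its approximation term is the data mass of the inputs that lack the assumed symmetry (Section~\ref{sec:discussion}).
\end{itemize}

\section{Related Work}

The gain from a known symmetry is quantified in \cite{BVB,TJ} for kernel methods and in \cite{SMB} for PAC learning. Christie and Aston \cite{CA} adapt to an unknown subgroup of a Lie group. Soleymani et al.\ \cite{STJJ} discover an unknown subgroup of a finite group in polynomial time, for generic targets. Tahmasebi and Weber \cite{TW} show that logarithmically many transformations suffice to enforce approximate symmetry by averaging. In these works one set of transformations serves all inputs.

On the empirical side, Romero and Lohit \cite{RL} learn partial equivariance, and \cite{Miao,Kim} learn transformations that depend on the input. Wang et al.\ \cite{Wang} bound from below the error of a model whose symmetry is correct at only some points. We know of no earlier sample complexity bound for arbitrary unknown point-dependent subsets of a group.

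The closest arguments come from Boolean function theory. For $G=(\mathbb Z/2)^d$, a coset of index $2^k$ on which a function is constant is a parity certificate of size $k$. Such certificates yield parity decision trees of depth at most $k^2$ \cite{ZS}, hence a sample bound of order $\lambda^{-\log_2(1/\lambda)}d$. For subcubes, intersecting a true certificate with a competing one is a known way to identify a function from few queries \cite{BCGKT}, and we reuse that idea. When all the sets are subgroups, this idea and a union bound already give $O(\lambda^{-2}\log^2|G|)$ per orbit. Our lower bound adapts Wegener's monotone address function \cite{Weg}.

The main difficulty is to handle arbitrary sets without losing the exponent. Bogolyubov-type theorems \cite{San,Con} find a structured set inside $TT^{-1}TT^{-1}$, but at a loss of density that would change it. The Alon--Roichman theorem \cite{AR,LR} shows that $O(\alpha^{-2}\log|G|)$ random elements meet every $TT^{-1}$, which leads to $\lambda^{-4}$. Improving $\alpha^{-2}$ to $\alpha^{-1}$ there, up to logarithms, is Alon's conjecture on independent sets in random Cayley graphs \cite{Alon}. Alon and Pham \cite{AP} made progress on it in abelian groups by finding large sets of low complexity inside sumsets. We follow that philosophy and obtain $\alpha^{-1}$ in all groups for four factors, which does not settle the conjecture. Our proof also uses matrix multiplicative weights \cite{AK,ACHKN} and double sampling \cite{HW}.

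\section{Preliminaries}

\subsection{Learning with equivariant models}

\textbf{Learning problem.} Let $\cX,\cY$ be compact metric spaces and let $\cH$ be the set of $1$-Lipschitz predictors $h:\cX\to\cY$. If both spaces are finite and carry the $0$--$1$ metric, $\cH$ contains all maps. The loss $\ell:\cY\times\cY\to[0,1]$ is measurable, and $1$-Lipschitz in its first argument. We observe $n$ independent samples from an arbitrary distribution $\cD$ on $\cX\times\cY$. Write $R(h)$ and $R_n(h)$ for the risk and the empirical risk, and
\[
\GenErr(\cH'):=\sup_{h\in\cH'}\bigl(R(h)-R_n(h)\bigr)\qquad(\cH'\subseteq\cH).
\]
The symbols $C$, $c$ and $\lesssim$ refer to absolute constants.

\medskip\noindent\textbf{Group actions.} Let $G$ be a compact group with a bi-invariant metric $\dd_G$. For a subset $S$, $|S|$ denotes its Haar probability. For finite $G$, we keep $|G|$ for the order of the group. The group acts continuously by isometries on $\cX$ and $\cY$, with $\dd(gx,g'x)\le\dd_G(g,g')$ for $x\in\cX$. The actions need not be free, and $\cD$ need not be invariant. Invariance is the case of a trivial action on $\cY$.

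\medskip\noindent\textbf{Covering numbers.} Let $N(\delta)$ be the least number of orbits whose closed $\delta$-neighbourhoods cover $\cX$. Let $N_\cY(\delta)$ be the least size of a $\delta$-net of $\cY$. With $B_\delta$ the closed ball of radius $\delta$ at the identity, put
\[
L(\delta):=\log\bigl(e/|B_\delta|\bigr).
\]
For finite groups $L(\delta)\le\log(e|G|)$. For Lie groups $L(\delta)$ grows like $\dim G\cdot\log(1/\delta)$. We allow $\delta=0$ when the spaces involved are finite.

\subsection{Point-dependent Partial and Approximate Equivariance}

The \emph{$\epsilon$-stabilizer of $h$ at $x$} is
\[
\Stab_\epsilon(h,x):=\{g\in G:\ \dd(h(gx),g\,h(x))\le\epsilon\}.
\]
The common stabilizer $\Stab_\epsilon(h):=\bigcap_x\Stab_\epsilon(h,x)$ is symmetric, and its products of length four lie in $\Stab_{4\epsilon}(h)$. At a single point no such closure property is automatic. Some closure must be assumed, since every balanced binary labelling of a finite group is preserved at each point by half of the transformations.

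\begin{definition}\label{def:reg}
A point $x$ is \emph{$(\epsilon,\lambda)$-regular} for $h$ if there is a closed set $S\subseteq G$, called a \emph{witness}, such that
\[
|S|\ge\lambda\qquad\text{and}\qquad SS^{-1}SS^{-1}\subseteq\Stab_\epsilon(h,x).
\]
Let $\Irr_{\epsilon,\lambda}(h)$ be the set of the other points, and $\cH_{\epsilon,\lambda}:=\{h\in\cH:\Irr_{\epsilon,\lambda}(h)=\emptyset\}$.
\end{definition}

The witness may depend on $h$ and on $x$ in any way. The definition covers the following cases.
\begin{enumerate}
\item $\Stab_\epsilon(h,x)$ contains a subgroup of index at most $1/\lambda$, which may vary with $x$.
\item The equivariance error at $x$ is bounded by a continuous, symmetric, subadditive function on $G$, which may vary with $x$ and is at most $\epsilon/4$ on a set of measure $\lambda$.
\item $|\Stab_{\epsilon/4}(h)|\ge\lambda$. Taking $h$ to be a loss function, with values in $[0,1]$, gives the classes of \cite{PT}.
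\end{enumerate}

\section{PAC bounds under point-dependent equivariance}\label{sec:pac}

Suppose that two predictors are regular at $x$, with witnesses $S$ and $S'$. Some translate of $S'$ meets $S$ in a set $T$ of measure at least $\lambda^2$. Both predictors are then almost equivariant at $x$ along $TT^{-1}TT^{-1}$, so they almost agree at $x$ if they agree at one point of $TT^{-1}TT^{-1}x$. We therefore need a few transformations that meet all such product sets. A union bound over $T$ is useless, because the number of choices is exponential in $|G|$. All proofs are in Appendix~\ref{app:proofs}.

\begin{thm}[Hitting all product sets]\label{thm:hit}
There is an absolute constant $C_0$ with the following property. Let $0<\alpha\le1$, let $r\ge0$ satisfy $|B_r|>0$, and put $L=L(r)$. Some set $W\subseteq G$ with at most
\[
\bigl\lceil C_0\,\alpha^{-1}L\log(eL/\alpha)\bigr\rceil
\]
elements satisfies
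\[
\dd_G\bigl(W,\ TT^{-1}TT^{-1}x\bigr)\le16r\qquad\text{for all $x\in G$ and all closed $T$ with $|T|\ge\alpha$.}
\]
If $\alpha\ge|B_r|$, that many independent Haar elements have this property with probability at least $4/5$.
\end{thm}

For finite groups one takes $r=0$, and $W$ meets every product set exactly. The size is optimal up to the last logarithm. Indeed, a subset of $(\mathbb Z/2)^d$ meeting all cosets of index $2^k$ must affinely span each coset of a fixed subgroup of index $2^{k-1}$, so it has at least $2^{k-1}(d-k+2)$ elements.

The proof finds inside each product set a subset of measure about $D\alpha$ whose statistical complexity is about $DL$. The integer $D$ depends on $T$ and can be as large as $1/\alpha$. It cancels, because the required number of random elements is governed by the ratio of complexity to measure.

\subsection{Generalization bounds}

Define
\[
m(\lambda,\delta):=\Bigl\lceil C_0\,\lambda^{-2}L(\delta)\log\frac{eL(\delta)}{\lambda^2}\Bigr\rceil,
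\qquad
\Ent(\lambda,\delta):=m(\lambda,\delta)\,N(\delta)\log N_\cY(\delta).
\]

\begin{thm}\label{thm:cover}
Fix $\epsilon\ge0$, $0<\lambda\le1$ and a scale $\delta$.
\begin{enumerate}
\item[(a)] There is a set $P\subseteq\cX$ of at most $m(\lambda,\delta)N(\delta)$ points such that, for all $h,h'\in\cH$ and all $x$ that are $(\epsilon,\lambda)$-regular for both,
\[
\dd(h(x),h'(x))\le2\epsilon+34\delta+\max_{p\in P}\dd(h(p),h'(p)).
\]
\item[(b)] There is a finite set $\widehat\cH_{\epsilon,\lambda,\delta}$ of Borel predictors, with at most $e^{\Ent(\lambda,\delta)}$ elements, with the following property. Each $h\in\cH$ has a \emph{surrogate} $\hat h\in\widehat\cH_{\epsilon,\lambda,\delta}$, determined by $h|_P$, such that
\[
\dd(\hat h(x),h(x))\le2\epsilon+37\delta\qquad\text{for all }x\notin\Irr_{\epsilon,\lambda}(h).
\]
\end{enumerate}
\end{thm}

Neither set depends on the data distribution or on the witnesses. The learner does not need labels on $P$, since it can minimize the empirical risk over the surrogates.

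\begin{corollary}\label{cor:finite}
Let a finite group act on a finite set with $N$ orbits. Let $\cY=\{0,1\}$, use the $0$--$1$ metrics and loss, and put $m=m(\lambda,0)$. Then $\cH_{0,\lambda}$ has VC dimension at most
\[
mN\ \lesssim\ \frac{N\log(e|G|)}{\lambda^2}\,\log\frac{e\log(e|G|)}{\lambda}.
\]
With probability at least $1-\xi$, an empirical risk minimizer $\hat h$ over $\widehat\cH_{0,\lambda,0}$ satisfies
\[
R(\hat h)\le\min_{h\in\cH}\Bigl\{R(h)+\cD\bigl(x\in\Irr_{0,\lambda}(h)\bigr)\Bigr\}+\sqrt{\frac{2(mN+\log(2/\xi))}{n}}.
\]
If the labels are given by a predictor that is $(0,\lambda)$-regular $\cD$-almost everywhere, then $R(\hat h)\le(mN+\log(1/\xi))/n$ with probability at least $1-\xi$.
\end{corollary}

\begin{thm}\label{thm:gen}
In the general setting, with probability at least $1-\xi$,
\[
\GenErr(\cH_{\epsilon,\lambda})\lesssim\epsilon+\inf_{0<\delta\le1}\Bigl(\delta+\frac1{\sqrt n}\int_\delta^1\sqrt{\Ent(\lambda,t)}\,dt\Bigr)+\sqrt{\frac{\log(2/\xi)}n}.
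\]
Suppose that $G$ is finite, $\cY=[0,1]$, and $N(t)\le(A/t)^{d_0}$ for $t\le1$, where $A\ge1$ and $d_0>2$. Then the middle term is at most a constant depending on $d_0$ times
\[
A\Bigl(\frac{m(\lambda,0)\log(en)}{n}\Bigr)^{1/d_0}.
\]
\end{thm}

This has the shape of \cite[Thm.~4.4]{PT}. Up to logarithms, the effective sample size $n\lambda$ becomes $n\lambda^2/\log|G|$.

\section{Lower bounds under point-dependent data equivariance}\label{sec:lower}

The square came from intersecting two witnesses, and it might look like a loss in the proof. It is necessary, even when the equivariance is exact and all witnesses are subgroups.

\begin{thm}\label{thm:lower}
Let $k\ge1$, $d\ge4k$, $\lambda=2^{-k-1}$ and $G=(\mathbb Z/2)^d$, acting trivially on the labels. Put
\[
V:=\binom{2k}{k}(d-2k)\ \ge\ \frac{d}{16\,\lambda^2\sqrt k}.
\]
\begin{enumerate}
\item[(a)] Let $\cX$ consist of $N$ free orbits and $\cY=\{0,1\}$. Then $\cH_{0,\lambda}$ has VC dimension at least $NV$. Hence every learner has worst-case expected excess risk at least $c\min\{1,\sqrt{NV/n}\}$, and at least $c\min\{1,NV/n\}$ with noiseless labels.
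\item[(b)] In the same setting, let the inputs be uniform and the labels noiseless. If $n\le NV/4$, every learner has expected error at least $1/(16\sqrt k)$ on some target in $\cH_{0,\lambda}$.
\item[(c)] Let $\cX=[0,1]^{d_0}\times G$, with the maximum of the $\ell_\infty$ and $0$--$1$ metrics. Let $\cY=[0,1]$ and $\ell(y,y')=|y-y'|$. For each $n\ge V$ there is a distribution under which, almost surely,
\[
\GenErr(\cH_{0,\lambda})\ge\tfrac18\bigl(V/2n\bigr)^{1/d_0}.
\]
\end{enumerate}
\end{thm}

Thus Corollary~\ref{cor:finite} and the explicit rate in Theorem~\ref{thm:gen} are optimal up to logarithmic factors. In the setting of part (a), the VC dimensions compare as follows (Appendix~\ref{app:lower}).
\begin{center}
\begin{tabular}{ll}
\toprule
Symmetries of density $\lambda$ & VC dimension\\
\midrule
common to all inputs, unknown & at most $N/\lambda+d(k+1)$\\
point-dependent, prescribed in advance & $\widetilde O(Nd/\lambda)$\\
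point-dependent, unknown & $\widetilde\Theta(Nd/\lambda^2)$\\
\bottomrule
\end{tabular}
\end{center}

We next test Definition~\ref{def:reg}. Two factors already give a polynomial bound. On the other hand, the inclusion cannot be weakened to hold for most transformations.

\begin{proposition}\label{prop:variants}
\leavevmode
\begin{enumerate}
\item[(a)] If $G$ is finite and witnesses need only satisfy $SS^{-1}\subseteq\Stab_\epsilon(h,x)$, then Theorem~\ref{thm:cover} holds with $C\lambda^{-4}\log(e|G|)$ in place of $m(\lambda,\delta)$.
\item[(b)] Let $G=(\mathbb Z/2)^d$ act on itself, with $d\ge2k$. Consider the binary classifiers for which each point has a subgroup of index $2^k$ that preserves its label, apart from a fraction $2^{-k}$ of the subgroup. This class has VC dimension at least $|G|/(2\sqrt k)$.
\end{enumerate}
\end{proposition}

Exceptional \emph{inputs}, unlike exceptional transformations, are harmless: they cost only their probability.

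\section{Discussion: Choosing the amount of equivariance}\label{sec:discussion}

Raising $\lambda$ shrinks the set of surrogates but makes more inputs irregular. The data can settle this trade-off. For integers $i,j\ge0$ put $\epsilon_i=2^{-i}$, $\lambda_j=2^{-j}$ and
\[
\kappa_{ij}:=\sqrt{\frac{\Ent(\lambda_j,\epsilon_i)+\log\bigl(6(i+1)^2(j+1)^2/\xi\bigr)}{2n}}.
\]
Let $h^\star$ minimize $R_n(\hat h)+\kappa_{ij}$ over all $i,j$ and all $\hat h\in\widehat\cH_{\epsilon_i,\lambda_j,\epsilon_i}$.

\begin{thm}\label{thm:adapt}
With probability at least $1-\xi$, the following hold for all $h\in\cH$ and all $i,j$. The learner satisfies
\[
R(h^\star)\le R(h)+\cD\bigl(x\in\Irr_{\epsilon_i,\lambda_j}(h)\bigr)+39\epsilon_i+2\kappa_{ij}.
\]
Moreover, if a fraction $\hat p$ of the training inputs lies in $\Irr_{\epsilon_i,\lambda_j}(h)$, then the surrogate $\hat h\in\widehat\cH_{\epsilon_i,\lambda_j,\epsilon_i}$ of $h$ satisfies
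\[
R(\hat h)\le R_n(h)+\hat p+39\epsilon_i+\kappa_{ij}.
\]
\end{thm}

In the second inequality $\lambda$ plays the role of a margin. Any trained predictor that is regular at most training inputs can be converted into one with a small risk bound. The first inequality identifies a best amount of symmetry. For example, fix $\epsilon$ and suppose that the irregular mass is of order $\lambda^a$. Ignoring logarithms, the bound is smallest at $\lambda^*\approx(N(\epsilon)L(\epsilon)/n)^{1/(2a+2)}$. The learner achieves this without knowing $a$.

\section{Concluding Remarks}

Partial symmetry improves generalization even when it changes from input to input and is never revealed. In the worst case, the cost per orbit rises from $1/\lambda$ to $\lambda^{-2}\log|G|$, up to logarithmic factors. Three limitations remain.
\begin{itemize}
\item (\emph{Sharper bounds}) For $(\mathbb Z/2)^d$ our bounds on the VC dimension differ by a factor of order $\log(d/\lambda)\sqrt{\log(1/\lambda)}$. For witnesses with two factors, we only know that the exponent lies between $2$ and $4$.
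\item (\emph{Particular groups}) The upper bound holds for all groups, but the lower bound uses $(\mathbb Z/2)^d$. Other families, including the symmetric groups, may have a smaller exponent.
\item (\emph{Computation}) Our learner is not efficient. The case $\lambda=1/2$ already includes learning parities with noise, so efficient algorithms are likely to need further assumptions.
\end{itemize}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:hit}}

We first bound the complexity of matrix coefficients. The argument is the usual mistake bound for matrix multiplicative weights \cite{AK,ACHKN}.

\begin{lemma}\label{lem:mmw}
Let $A_1,\dots,A_p$ be real $q\times q$ matrices of operator norm at most $1$, and let $D\ge1$. The set of vectors $(\langle A_ju,v\rangle)_{j\le p}$ with $\|u\|\|v\|\le\sqrt D$ can be covered by at most
\[
(2p+1)^{256D\log(2q+1)}
\]
balls of radius $1/8$ in the supremum norm.
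\end{lemma}

\begin{proof}
Let $M_j=\left(\begin{smallmatrix}0&A_j^\top\\A_j&0\end{smallmatrix}\right)\oplus0$, a symmetric matrix of size $2q+1$ and norm at most $1$. We may assume $\|u\|=\|v\|\le D^{1/4}$. Complete $(u,v)/(\sqrt2D^{1/4})$ by one coordinate to a unit vector $w$. Then $\langle A_ju,v\rangle=\sqrt D\,\langle M_jw,w\rangle$.

Put $\gamma=1/(8\sqrt D)$. Start from $M=0$ and write $\sigma=e^M/\tr e^M$. While some index $j$ and sign $s$ satisfy
\[
s\bigl(\langle M_jw,w\rangle-\tr(\sigma M_j)\bigr)>\gamma,
\]
replace $M$ by $M+\frac\gamma2sM_j$. The potential $\Psi(M)=\log\tr e^M-\langle Mw,w\rangle$ is nonnegative and starts at $\log(2q+1)$. Use the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$, together with $e^t\le1+t+t^2$ for $|t|\le1$. They show that one update changes $\Psi$ by at most
\[
\frac\gamma2\,s\bigl(\tr(\sigma M_j)-\langle M_jw,w\rangle\bigr)+\frac{\gamma^2}4\le-\frac{\gamma^2}4.
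\]
So there are at most $256D\log(2q+1)$ updates. At the end, $(\sqrt D\tr(\sigma M_j))_j$ is within $1/8$ of the given vector. It is determined by the sequence of pairs $(j,s)$, and counting these sequences gives the bound.
\end{proof}

\paragraph{Notation.} Put $\beta=|B_r|$, so that $L=\log(e/\beta)$. For a closed set $E$, let $E^{[\rho]}$ be its closed $\rho$-neighbourhood. Bi-invariance gives
\[
(E^{[\rho]})^{-1}=(E^{-1})^{[\rho]},\qquad E^{[\rho]}F^{[\rho']}\subseteq(EF)^{[\rho+\rho']}.
\]
Let $\mathcal A\subseteq G$ be a maximal set with pairwise distances greater than $2r$. It has at most $1/\beta$ elements, and every point of $G$ is within $2r$ of it. If $\alpha<\beta$, take $W=\mathcal A$. This suffices because $x\in TT^{-1}TT^{-1}x$. From now on $\alpha\ge\beta$.

On the real space $L^2(G)$ define
\[
(\Lambda_gu)(y)=u(g^{-1}y),\qquad(Ku)(y)=\frac1\beta\int_{B_r}u(yb)\,db.
\]
The operator $K$ is a self-adjoint contraction, commutes with every $\Lambda_g$, and has squared Hilbert--Schmidt norm $1/\beta$. Let $\Pi$ be its spectral projection onto the eigenvalues of absolute value at least $\sqrt\alpha/32$. The range of $\Pi$ is invariant under every $\Lambda_g$, and its dimension is
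\[
q\le1024/(\alpha\beta)\le1024/\beta^2.
\]
For each integer $D\ge1$, fix a countable set $\mathcal F_D$ that is dense, in the supremum norm, among the functions
\[
g\mapsto\langle\Lambda_gu,v\rangle,\qquad u,v\in\operatorname{range}\Pi,\quad\|u\|\|v\|\le\sqrt D.
\]
Countability makes the events below measurable. None of these objects depends on $T$ or $x$.

\paragraph{Step 1: greedy covering.} Fix a closed set $T$ of measure $\tau\ge\alpha$. Put $Q=T^{[3r]}$ and $u_T=K1_{T^{-1}}$. The function $u_T$ takes values in $[0,1]$, has integral $\tau$, and vanishes outside $(T^{-1})^{[r]}$. For $U\subseteq G$ define
\[
\psi_U(g)=\frac1\tau\int_U\Lambda_gu_T.
\]
Start with $U=\emptyset$. While some $g\in Q$ has $\psi_U(g)<1/2$, choose $a\in\mathcal A$ within $2r$ of $g$ and replace $U$ by $U\cup aQ^{-1}$.

The function $\Lambda_gu_T$ is bounded by $1$, has integral more than $\tau/2$ outside $U$, and is supported in $g(T^{-1})^{[r]}\subseteq aQ^{-1}$. Each step therefore increases $|U|$ by more than $\tau/2$. The process stops after at least one and at most $2|U|/\tau$ steps, where $U$ is now the final set. Put $D=\lceil2|U|/\tau\rceil$. Since $|U|\ge\tau$, we have $D\le3|U|/\tau$. Repeating elements if necessary, we can write
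\begin{equation}\label{eq:U}
U=\bigcup_{i=1}^Da_iQ^{-1},\qquad a_i\in\mathcal A\cap T^{[5r]},\qquad|U|\ge\frac{D\alpha}3,\qquad D\le\frac3\alpha.
\end{equation}
Write $\psi=\psi_U$. By the stopping rule, $\psi\ge1/2$ on $Q$. If $\psi(g)\ne0$, then $g(T^{-1})^{[r]}$ meets $U\subseteq(TT^{-1})^{[8r]}$, so
\begin{equation}\label{eq:supp}
g\in(TT^{-1}T)^{[9r]}.
\end{equation}

\paragraph{Step 2: a simple subset of the product set.} We have $\psi(g)=\tau^{-1}\langle\Lambda_gK1_{T^{-1}},1_U\rangle$. Replacing both indicators by their images under $\Pi$ changes this by at most
\[
\frac{\sqrt\alpha}{32}\sqrt{\frac{|U|}\tau}\le\frac1{32}.
\]
The result is a matrix coefficient $\langle\Lambda_gu,v\rangle$ with $\|u\|\|v\|\le\sqrt{|U|/\tau}\le\sqrt D$. Hence some $\varphi\in\mathcal F_D$ satisfies $\|\varphi-\psi\|_\infty\le1/16$.

Given $x\in G$, choose $a_0\in\mathcal A$ within $2r$ of $x$, and define
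\begin{equation}\label{eq:Phi}
\Phi(z)=\max_{1\le i\le D}\varphi(a_0z^{-1}a_i).
\end{equation}
If $z=a_ig^{-1}a_0$ with $g\in Q$, then $a_0z^{-1}a_i=g$. Thus $\Phi\ge7/16$ on $Ua_0$, and \eqref{eq:U} gives
\begin{equation}\label{eq:large}
\bigl|\{\Phi\ge7/16\}\bigr|\ge D\alpha/3.
\end{equation}
If $\Phi(z)>1/16$, then $z=a_ig^{-1}a_0$ for some $i$ and some $g$ with $\psi(g)\ne0$. By \eqref{eq:U} and \eqref{eq:supp},
\begin{equation}\label{eq:inside}
\Phi(z)>1/16\quad\Longrightarrow\quad z\in(TT^{-1}TT^{-1}x)^{[16r]}.
\end{equation}

\paragraph{Step 3: double sampling.} Let $m=\lceil C_0\alpha^{-1}L\log(eL/\alpha)\rceil$, and let $w_1,\dots,w_m$ be independent Haar elements. Fix $D\le3/\alpha$ and $a_0,\dots,a_D\in\mathcal A$. Let $E$ be the event that some $\varphi\in\mathcal F_D$, with $\Phi$ defined by \eqref{eq:Phi}, satisfies both \eqref{eq:large} and $\Phi(w_j)\le1/16$ for all $j$. By \eqref{eq:inside}, it suffices to show that with probability at least $4/5$ none of these events occurs.

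Take an independent second sample $w'_1,\dots,w'_m$. Let $E'$ be the event that some $\varphi\in\mathcal F_D$ has $\Phi(w_j)\le1/16$ for all $j$, and $\Phi(w'_j)\ge7/16$ for at least $mD\alpha/6$ indices $j$. We may assume $m\alpha\ge24$. Chebyshev's inequality, applied to the first $\varphi$ that realizes $E$, then gives $\mathbb P(E')\ge\mathbb P(E)/2$.

Condition on the unordered pairs $\{w_j,w'_j\}$. The orders within the pairs are independent and uniform. Apply Lemma~\ref{lem:mmw} to the $2mD$ operators $\Lambda_{a_0z^{-1}a_i}$ on the range of $\Pi$, where $z$ runs over the sample points and $1\le i\le D$. For each centre of the resulting cover, mark $z$ if one of its $D$ coordinates is at least $1/4$.

If $E'$ occurs, then for some centre no $w_j$ is marked and at least $mD\alpha/6$ of the $w'_j$ are. For a fixed centre this has conditional probability at most $2^{-mD\alpha/6}$. Therefore
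\[
\mathbb P(E)\le2\,(4mD+1)^{256D\log(2q+1)}\,2^{-mD\alpha/6}.
\]
There are at most $\beta^{-(D+1)}$ choices of $a_0,\dots,a_D$. Also $\log(2q+1)\le8L$ and $4mD+1\le13m/\alpha$. The total probability for a given $D$ is thus at most
\[
\exp\Bigl(D\Bigl[3L+2048L\log\frac{13m}\alpha-\frac{m\alpha}9\Bigr]\Bigr).
\]
We have $\log(13m/\alpha)\le(\log(26C_0)+3)\log(eL/\alpha)$. So the bracket is at most $-2$ when $C_0$ is a large enough absolute constant. Finally, $\sum_{D\ge1}e^{-2D}<1/5$. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}

(a) Choose $x_1,\dots,x_{N(\delta)}$ whose orbits cover $\cX$ within distance $\delta$. Let $W$ be given by Theorem~\ref{thm:hit} with $\alpha=\lambda^2$ and $r=\delta$. Put $P=\{wx_j:w\in W,\ j\le N(\delta)\}$.

Let $S,S'$ be witnesses at $x$ for $h,h'$. Since $\int_G|S\cap S'a|\,da=|S||S'|$, some $T=S\cap S'a$ has measure at least $\lambda^2$. As $TT^{-1}\subseteq SS^{-1}\cap S'S'^{-1}$, we obtain
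\[
TT^{-1}TT^{-1}\subseteq\Stab_\epsilon(h,x)\cap\Stab_\epsilon(h',x).
\]
Choose $g$ and $j$ with $\dd(x,gx_j)\le\delta$. By Theorem~\ref{thm:hit} there are $w\in W$ and $s\in TT^{-1}TT^{-1}$ with $\dd_G(w,sg)\le16\delta$. The point $p=wx_j$ then satisfies $\dd(sx,p)\le17\delta$. Since $s$ is an isometry of $\cY$,
\[
\dd(h(x),h'(x))=\dd(s\,h(x),s\,h'(x))\le2\epsilon+\dd(h(sx),h'(sx))\le2\epsilon+34\delta+\dd(h(p),h'(p)).
\]

(b) Fix an ordered $\delta$-net $\cY_\delta$ of size $N_\cY(\delta)$. For each map $\pi:P\to\cY_\delta$ put
\begin{align*}
\cH^\pi&=\{h\in\cH:\ \dd(h(p),\pi(p))\le\delta\text{ for all }p\in P\},\\
\Gamma^\pi&=\{(x,h(x)):\ h\in\cH^\pi,\ x\notin\Irr_{\epsilon,\lambda}(h)\}.
\end{align*}
The classes $\cH^\pi$ cover $\cH$, and there are at most $e^{\Ent(\lambda,\delta)}$ of them. By (a), each fibre of $\Gamma^\pi$ over $\cX$ has diameter at most $2\epsilon+36\delta$. Let $\hat h_\pi(x)$ be the first point of $\cY_\delta$ within $\delta$ of the fibre over $x$, with a fixed default value if the fibre is empty. Then $\hat h_\pi$ is within $2\epsilon+37\delta$ of every $h\in\cH^\pi$ at the regular points of $h$.

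It remains to check measurability. Consider a sequence of predictors in $\cH^\pi$, regular points and witnesses. By compactness and Arzel\`a--Ascoli, a subsequence converges, with the witnesses converging in the Hausdorff metric. Haar measure is upper semicontinuous under this convergence, and the inclusion in Definition~\ref{def:reg} passes to the limit. Hence $\Gamma^\pi$ is compact and $\hat h_\pi$ is Borel. The same argument shows that the regular points of a fixed $h$ form a closed set. \qed

\subsection{Proofs of Corollary~\ref{cor:finite} and Theorems~\ref{thm:gen} and~\ref{thm:adapt}}

At a regular point the losses of $h$ and of its surrogate differ by at most $2\epsilon+37\delta$. Elsewhere they differ by at most $1$. Hence
\begin{equation}\label{eq:surr}
R(\hat h)\le R(h)+\cD\bigl(x\in\Irr_{\epsilon,\lambda}(h)\bigr)+2\epsilon+37\delta,
\end{equation}
and the same holds with the empirical distribution in place of $\cD$.

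\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Take $\epsilon=\delta=0$. There are at most $2^{mN}$ surrogates, and each member of $\cH_{0,\lambda}$ equals its surrogate. This bounds the VC dimension. The first risk bound follows from \eqref{eq:surr}, Hoeffding's inequality and a union bound. In the noiseless case some surrogate has zero risk. A surrogate of risk greater than $t$ fits all the samples with probability at most $e^{-tn}$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We use the standard chaining bound \cite[Chs.~4--5]{Wai}. Let a class of $[0,1]$-valued functions have supremum-norm covering numbers $\mathcal N(s)$, and let $a>0$. With probability at least $1-\xi$, its uniform deviation is
\[
\lesssim a+n^{-1/2}\int_a^1\sqrt{\log\mathcal N(s)}\,ds+\sqrt{\log(2/\xi)/n},
\]
where the integral is read as zero if $a\ge1$.

Use the classes $\cH^\pi$ at scale $t$. They cover $\cH_{\epsilon,\lambda}$ by at most $e^{\Ent(\lambda,t)}$ sets of diameter at most $2\epsilon+36t$. So the loss class has $\log\mathcal N(s)\le\Ent(\lambda,s/72)$ for $s\ge72\epsilon$. Taking $a=72\max\{\epsilon,\delta\}$ proves the first claim.

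For the second, put $m=m(\lambda,0)$ and $\delta=A(m\log(en)/n)^{1/d_0}$. If $\delta\ge1$, use the value $1$ in the infimum. Otherwise $\Ent(\lambda,t)\lesssim m(A/t)^{d_0}\log(en)$ for $t\ge\delta$, and the integral term is $\lesssim\delta/(d_0-2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
The minimum defining $h^\star$ exists because $\kappa_{ij}\to\infty$ as $i+j\to\infty$. We have $\sum_{i,j}(i+1)^{-2}(j+1)^{-2}<3$. By Hoeffding's inequality, with probability at least $1-\xi$, every $\hat h\in\widehat\cH_{\epsilon_i,\lambda_j,\epsilon_i}$ satisfies $|R(\hat h)-R_n(\hat h)|\le\kappa_{ij}$, for all $i,j$. On this event $R(h^\star)\le R(\hat h)+2\kappa_{ij}$ for each such $\hat h$. The two claims follow from \eqref{eq:surr} and from its empirical version.
\end{proof}

\subsection{Proofs of results from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
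Write an element of $G$ as $(a,b)\in\mathbb F_2^{2k}\times\mathbb F_2^{d-2k}$, and let $\mathrm{wt}(a)$ be the number of ones in $a$. For each $a$ of weight $k$ choose a linear form $\theta_a$ on $\mathbb F_2^{d-2k}$. Define
\begin{equation}\label{eq:middle}
h(a,b)=\begin{cases}1&\text{if }\mathrm{wt}(a)>k,\\ \theta_a(b)&\text{if }\mathrm{wt}(a)=k,\\ 0&\text{if }\mathrm{wt}(a)<k.\end{cases}
\end{equation}
Every point lies in a coset of index at most $2^{k+1}$ on which $h$ is constant.
\begin{itemize}
\item If $\mathrm{wt}(a)>k$, freeze $k+1$ of the ones of $a$. If $\mathrm{wt}(a)<k$, freeze $k+1$ of its zeros.
\item If $\mathrm{wt}(a)=k$ and the label is $1$, freeze the $k$ ones of $a$ and the value $\theta_a(b)$. A point $(a',b')$ of this coset has either $\mathrm{wt}(a')>k$, or $a'=a$ and $\theta_a(b')=1$. Its label is $1$ in both cases.
\item If $\mathrm{wt}(a)=k$ and the label is $0$, freeze the $k$ zeros of $a$ and the value $\theta_a(b)$.
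\end{itemize}
The corresponding subgroup is a witness, so $h\in\cH_{0,\lambda}$. As the forms vary, these functions shatter the $V$ points $(a,e_i)$, where $\mathrm{wt}(a)=k$ and $e_i$ is a basis vector. The estimate for $V$ follows from $\binom{2k}k\ge4^k/(2\sqrt k)$.

(a) Choose the forms separately on each orbit. This shatters $NV$ points. The risk bounds are the classical lower bounds for a class of VC dimension at least $NV\ge2$ \cite[Ch.~14]{DGL}.

(b) Choose all forms independently and uniformly. A uniform test point has $\mathrm{wt}(a)=k$ with probability at least $1/(2\sqrt k)$. The number of training points with the same orbit and the same $a$ has mean $n/(N4^k)\le(d-2k)/4$. So it is less than $d-2k$ with probability at least $3/4$. In that case $b$ lies outside the span of their second coordinates with probability at least $1/2$, and the label is then a fair bit independent of the training data. The expected error is at least
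\[
\frac1{2\sqrt k}\cdot\frac34\cdot\frac12\cdot\frac12\ge\frac1{16\sqrt k}.
\]

(c) Divide $[0,1]^{d_0}$ into cubes of side $1/J$, where $J=\lceil(2n/V)^{1/d_0}\rceil$. On the $j$-th cube let $h(u,g)$ be $h_j(g)$ times the distance from $u$ to the boundary of that cube, where $h_j$ is any function of the form \eqref{eq:middle}. This predictor is $1$-Lipschitz and lies in $\cH_{0,\lambda}$.

Let the label be $0$. Let the input be uniform on the pairs consisting of a cube centre and one of the $V$ shattered points. There are at least $2n$ such pairs. Given the sample, choose $h$ to vanish at the observed pairs and to equal $1/(2J)$ at the others. Then $R(h)-R_n(h)\ge1/(4J)\ge\frac18(V/2n)^{1/d_0}$.
\end{proof}

\paragraph{The comparison table.} The common exact stabilizer of a classifier is a subgroup. If its density is at least $2^{-k-1}$, it is the joint kernel of $k+1$ linear forms. There are at most $2^{d(k+1)}2^{N/\lambda}$ such classifiers, which gives the first row. If a witness $S(x)$ is prescribed for each $x$, then in the proof of Theorem~\ref{thm:cover}(a) we can take $T=S(x)$ and $\alpha=\lambda$. This gives the second row. The third combines Corollary~\ref{cor:finite} and Theorem~\ref{thm:lower}.

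\begin{proof}[Proof of Proposition~\ref{prop:variants}]
(a) By the Alon--Roichman theorem in the form of \cite{LR}, there is a multiset $W$ of size $O(\alpha^{-2}\log(e|G|))$ such that the average of $\Lambda_w$ over $W$ has norm at most $\alpha/2$ on functions of mean zero. If $|T|=\tau\ge\alpha$, the average of $\langle\Lambda_w1_{x^{-1}T},1_T\rangle$ is then at least $\tau^2-\alpha\tau/2>0$. So $W$ meets $TT^{-1}x$. Use this $W$, with $\alpha=\lambda^2$, in the proof of Theorem~\ref{thm:cover}.

(b) In \eqref{eq:middle}, assign arbitrary labels to the points with $\mathrm{wt}(a)=k$. At a point with label $1$ freeze $k$ ones of $a$, and at a point with label $0$ freeze $k$ zeros. Only a fraction $2^{-k}$ of the resulting coset has weight $k$, and the rest has the correct label. The class therefore shatters $\binom{2k}k2^{d-2k}\ge|G|/(2\sqrt k)$ points.
\end{proof}

\section{Examples}

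\subsection{Rotated digits}

Following \cite{RL,PT}, let $G=SO(2)$ and suppose that a digit keeps its label while its pose stays in $[-60^\circ,60^\circ]$. At pose $\theta$, all rotations through at most $60^\circ-|\theta|$ are valid. An arc of half that length is a witness, so the point is $(0,\lambda)$-regular for $\lambda=(60^\circ-|\theta|)/720^\circ$. No nontrivial rotation keeps every pose in the range. For uniformly distributed poses, however, the irregular mass is at most $12\lambda$. Theorem~\ref{thm:adapt} applies without any knowledge of the poses, and this part of its bound vanishes as $\lambda\to0$.

\subsection{Nuisance variables that depend on context}

Let $d=k+2^k$, and let $G=(\mathbb Z/2)^d$ act on itself. The first $k$ bits of an input select which of the remaining $2^k$ bits is the label. No nontrivial translation preserves this function everywhere, so a bound based on a common stabilizer counts $2^d$ degrees of freedom. Yet every input is $(0,2^{-k-1})$-regular, as one sees by freezing the first $k$ bits and the selected one. Since $2^{k+1}\le2d$, Corollary~\ref{cor:finite} gives constant accuracy from $\widetilde O(d^3)$ samples under every distribution. The same learner works after any unknown invertible affine change of coordinates.

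\end{document}
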